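# ON THE RESIDUAL THRESHOLD OF A SECANT TYPE METHOD FOR NONLINEAR LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

UDC 519.6

ABSTRACT. We study how large the residual may be for a Secant type method with parameters $\alpha_k\to\alpha\in[0,1]$ to converge locally. The divided differences are Lipschitz, and the solution is a local minimizer and an isolated stationary point with a Jacobian of full column rank. Convergence is proved when the scaled residual is below an explicit threshold $\kappa_0(\alpha)$. This threshold exceeds the Gauss-Newton value $1/2$ for all $0<\alpha<1$ and reaches $0.788\ldots$ at $\alpha=2/5$, while the original theorem for the method needs a value below $0.353\ldots$ The threshold is best possible for all $\alpha$ outside the interval $(1/3,\,0.381\ldots)$, where a small gap remains. Under a growth condition we give a convergence ball and a linear rate. For differentiable divided differences and a nondegenerate minimizer we find the sharp threshold for every $\alpha$.

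*Key words.* Nonlinear least squares problem, secant type method, divided difference, nonzero residual, Lyapunov function, convergence ball, rate of convergence.

## 1. Introduction

We are concerned with the nonlinear least squares problem

$$\min f(x):=\tfrac12F(x)^TF(x),\tag{1.1}$$

in which $F$ maps a region of $\mathbb R^n$ into $\mathbb R^m$, $m\ge n$.

Shakhno, Gnatyshyn and Iakymchuk [14] proposed to solve it by the iteration

$$x_{k+1}=x_k-(A_k^TA_k)^{-1}A_k^TF(x_k),\quad A_k=F(x_k,y_k),\quad y_k=x_k+\alpha_k(x_{k-1}-x_k),\tag{1.2}$$

started from two points $x_{-1},x_0$. Here $F(x,y)$ is a divided difference of first order and $\alpha_k\in[0,1]$. In [14] the sequence $\{\alpha_k\}$ is nonincreasing, and hence convergent. The choice $\alpha_k=0$ gives the Gauss-Newton method [4], and $\alpha_k=1$ gives the Secant method [13].

Let $x_*$ be a solution, $c=\|F(x_*)\|$, $\beta=\|F'(x_*)^\dagger\|$, and let $L$ be a Lipschitz constant of the divided difference. The main theorem of [14] requires $c\beta^2L<1/(2\sqrt2)$. The same bound appears for the Gauss-Newton method in [3, 7], with $2L$ as the Lipschitz constant of the Jacobian. Difference methods and combined methods for (1.1) were studied further in [1, 2, 12]. The weakest residual conditions that we have found in the literature have the form $c\beta^2L<1/2$; see [4, Section 10.2] for the Gauss-Newton method and [1, condition (15)] for a method of Kurchatov type. For the Gauss-Newton method the constant $1/2$ cannot be raised. To our knowledge no larger constant has been published for (1.2).

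In this paper we show that intermediate values of the parameter remove this barrier. The method is unchanged, and any Lipschitz divided difference is allowed. Let $\alpha_k\to\alpha$, and let $x_*$ be a local minimizer and an isolated stationary point at which $F'$ has full column rank. We prove local convergence for $c\beta^2L<\kappa_0(\alpha)$, with $\kappa_0$ given by (2.4). The bound is sharp unless $1/3<\alpha<(3-\sqrt5)/2$, and the best parameter is $\alpha=2/5$. In the exceptional interval our lower and upper bounds differ by about $0.0015$ at most. We close this gap only for differentiable divided differences and nondegenerate minimizers.

Above $1/2$ the error need not decrease at each step, so we use a Lyapunov function. Two known ideas enter its construction. The first is that a divided difference is a discrete gradient and yields exact identities for function values [5, 8]. The second is the combination of quadratic constraints by multipliers, as in [10].

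## 2. Definitions and auxiliary lemmas

Norms are Euclidean, $\Omega(x_*,R)=\{x:\|x-x_*\|<R\}$, and $\alpha'=1-\alpha$.

**Definition 2.1** *A divided difference of first order for $F$ is a family of $m\times n$ matrices $F(x,y)$ such that $F(x,y)(x-y)=F(x)-F(y)$.*

Throughout the paper we make the following assumption.

**(A)** *On $\Omega(x_*,R)$ the function $F$ has a divided difference satisfying, with some $L>0$,*

$$\|F(x,y)-F(x',y')\|\le L(\|x-x'\|+\|y-y'\|).\tag{2.1}$$

*The matrix $J=F(x_*,x_*)$ has full column rank, and $J^TF(x_*)=0$.*

By (2.1), $F$ is continuously differentiable and $F'(x)=F(x,x)$.

In [14] the right side of (2.1) is replaced by $\int_0^t\ell(z)\,dz$, where $t=\|x-x'\|+\|y-y'\|$ and $\ell$ is nondecreasing. This is no more general. Dividing the segment from $(x,y)$ to $(x',y')$ into $N$ equal parts gives the bound $N\int_0^{t/N}\ell(z)\,dz$, which tends to $\ell(0+)t$. Thus (2.1) holds with $L=\ell(0+)$. Since $\int_0^t\ell\ge Lt$, the radius $r$ in [14, (3.2)] satisfies

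$$r\le\frac{1-2\sqrt2\,c\beta^2L}{3\beta L}.\tag{2.2}$$

We measure the residual by any constant $\kappa$ for which, on $\Omega(x_*,R)$,

$$\|(J^TJ)^{-1/2}[F(x,y)-F(x',y')]^TF(x_*)\|\le\kappa\,(\|J(x-x')\|+\|J(y-y')\|).\tag{2.3}$$

The value $\kappa=c\beta^2L$ is always admissible, and a smaller one may be available.

**Definition 2.2** *Method (1.2) is locally convergent at $x_*$ if for each $\varepsilon>0$ there is $\varrho>0$ such that, for all $x_{-1},x_0\in\Omega(x_*,\varrho)$, the iterates are defined, stay in $\Omega(x_*,\varepsilon)$ and tend to $x_*$.*

Put $\hat\alpha=(3-\sqrt5)/2=0.3819\ldots$ and define

$$\kappa_0(\alpha)=\begin{cases}\dfrac1{2(1-\alpha)},&0\le\alpha\le\frac13,\\[2mm]\dfrac{\sqrt{\alpha(1-2\alpha)}}{(1-\alpha)^2},&\frac13\le\alpha\le\hat\alpha,\\[2mm]\dfrac{\sqrt{2\sqrt\alpha-1}}{\alpha(1+\sqrt\alpha)},&\hat\alpha\le\alpha\le1.\end{cases}\tag{2.4}$$

Let $\kappa_1(\alpha)$ be given by the first expression in (2.4) for $\alpha\le6-4\sqrt2=0.3431\ldots$, and by the third for $\alpha\ge6-4\sqrt2$. Then $\kappa_0=\kappa_1$ outside $(1/3,\hat\alpha)$.

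Both functions are continuous. The derivatives of the second and third expressions have the signs of $1-\alpha-4\alpha^2$ and $2-5\alpha$, respectively. So both functions increase on $[0,2/5]$ and decrease on $[2/5,1]$. They equal $1/2$ at the endpoints and $0.7882\ldots$ at $2/5$.

**Normalization.** Replace $x$ by $\beta^2L(J^TJ)^{1/2}(x-x_*)$, $F$ by $\beta^2LF$, and $F(x,y)$ by $F(x,y)(J^TJ)^{-1/2}$. This preserves Definition 2.1, the iteration (1.2) and the constant $\kappa$. In the new variables

$$x_*=0,\qquad J^TJ=I,\qquad L=1.\tag{2.5}$$

The norm of the new variable equals

$$\rho(x)=\beta^2L\,\|J(x-x_*)\|,$$

and the new domain contains the closed ball $B_r=\{\|x\|\le r\}$ whenever $r$ is less than the original value of $\beta LR$. All balls $B_r$ below are assumed to be this small. We write $F_*=F(x_*)$ and $f_*=f(x_*)$.

**Lemma 2.3** *Assume (2.5), and let $x_{k-1},x_k\in B_t$ with $t<1/2$. Then $A_k$ has full column rank and*

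$$\|x_{k+1}\|\le\frac{2\kappa+t}{(1-2t)^2}\,t.$$

*In particular, $\|x_{k+1}\|\le2t$ if $\kappa\le0.8$ and $t\le0.01$.*

*Proof.* Since $\|A_k-J\|\le2t$, the singular values of $A_k$ lie in $[1-2t,1+2t]$. From $F(x_k)=F_*+F(x_k,0)x_k$ and $J^TF_*=0$ we get

$$x_{k+1}=A_k^\dagger[A_k-F(x_k,0)]x_k-(A_k^TA_k)^{-1}(A_k-J)^TF_*.\tag{2.6}$$

The two terms have norms at most $t^2/(1-2t)$ and $2\kappa t/(1-2t)^2$. □

The next lemma is the algebraic core of the paper. In its application, $d,e,e_+$ will be three consecutive steps of the method.

**Lemma 2.4** *Let $1/2\le\kappa<\kappa_0(\alpha)$ and $\delta=\kappa_0(\alpha)-\kappa$. There exist $a,b\ge0$ with $a+b=1$, a number $\sigma\in[\delta/3,1/2]$, and a quadratic form $q$ with*

$$\tfrac{\delta}{36}\|d\|^2\le q(e,d)\le\tfrac32(\|e\|^2+\|d\|^2),\tag{2.7}$$

*such that for all $d,e,e_+,u\in\mathbb R^n$ and $w=\alpha'e+\alpha d$,*

$$\begin{aligned}&\sigma\big(\alpha^2\|e\|^2-\|e+\alpha d\|^2+2\alpha'\langle u,e\rangle\big)+q(e_+,e)-q(e,d)\\&\quad\le a\big(\|u\|^2-\kappa^2\|w\|^2\big)+b\big(\|u+e_+\|^2-\kappa^2\|e\|^2\big)-\tfrac\delta{36}(\|e\|^2+\|d\|^2).\end{aligned}\tag{2.8}$$

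*Proof.* The hypothesis implies $0<\alpha<1$ and $\delta<0.29$. Write $\kappa_0=\kappa_0(\alpha)$ and $s=\sqrt\alpha$, and choose the parameters as follows.

- Case 1, $\alpha\le1/3$: $a=1$, $\sigma=2(1-2\alpha)\kappa_0^2$.
- Case 2, $1/3<\alpha<\hat\alpha$: $a=1$, $\sigma=\alpha'\kappa_0^2$.
- Case 3, $\alpha\ge\hat\alpha$: $a=1/(s+s^2)\in[1/2,1]$, $\sigma=(1-s)a^2$.

Put $b=1-a$ and $\lambda=\sigma\alpha'/a$. In every case $0<\lambda\le1$ and $\sigma\le1/2$. In Cases 1 and 2 we have $\sigma\ge1/3$. In Case 3, $\kappa_0=a\sqrt{2s-1}/s\le a$, so

$$\delta\le a-\tfrac12=\tfrac12a(1-s)(2+s)\le3\sigma.$$

*Elimination of $u$.* Expanding both sides verifies the identity

$$a\|u\|^2+b\|u+e_+\|^2-2\sigma\alpha'\langle u,e\rangle=\|u+be_+-a\lambda e\|^2+ab\|e_++\lambda e\|^2-a\lambda^2\|e\|^2.$$

We shall take $q(e,d)=ab\|e+\lambda d\|^2+\gamma\|d\|^2$. Since $\kappa_0^2-\kappa^2\ge\delta$, the identity reduces (2.8) to

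$$T-\delta(a\|w\|^2+b\|e\|^2)\le\gamma(\|d\|^2-\|e\|^2)-\tfrac\delta{36}(\|e\|^2+\|d\|^2),\tag{2.9}$$

where

$$T=\kappa_0^2(a\|w\|^2+b\|e\|^2)+a\lambda^2\|e\|^2+\sigma(\alpha^2\|e\|^2-\|e+\alpha d\|^2)-ab\|e+\lambda d\|^2.$$

*Estimate of $T$.* We have $T=T_{11}\|e\|^2+2T_{12}\langle e,d\rangle+T_{22}\|d\|^2$ with

$$\begin{aligned}T_{11}&=\kappa_0^2(a\alpha'^2+b)+a\lambda^2-\sigma(1-\alpha^2)-ab,\\T_{12}&=a\alpha\alpha'\kappa_0^2-\sigma\alpha-ab\lambda,\\T_{22}&=(a\kappa_0^2-\sigma)\alpha^2-ab\lambda^2.\end{aligned}$$

We claim that

$$T_{12}\le0,\qquad T_{11}+T_{22}=2T_{12},\qquad\gamma_0:=T_{22}-T_{12}\in[0,\kappa_0^2].\tag{2.10}$$

In Case 1,

$$(T_{11},T_{12},T_{22})=\alpha\kappa_0^2\,(-2+7\alpha-4\alpha^2,\ 3\alpha-1,\ 4\alpha^2-\alpha),$$

and $\gamma_0=\alpha(1-2\alpha)^2\kappa_0^2$. In Case 2, $(T_{11},T_{12},T_{22})=\alpha^3\kappa_0^2(-1,0,1)$.

In Case 3 put $\zeta=s^2+s-1\ge0$. Then

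$$ab=a^2\zeta,\quad a\alpha'=\frac{1-s}s,\quad\lambda=\frac{(1-s)^2}s,\quad\kappa_0^2=a^2\,\frac{2s-1}{s^2},\quad2s-1=s^3+(1-s)\zeta.$$

Substitution gives

$$\begin{aligned}\frac{T_{12}}{a^2}&=\frac{1-s}s\,\big[2s-1-s^3-(1-s)\zeta\big]=0,\\\frac{T_{11}+T_{22}}{a^2}&=\frac{(2s-1)(s^2+(1-s)^2)+(1-s)^4}{s^2}-s^2=0,\\\frac{T_{22}}{a^2}&=\frac{s^6}{1+s}+\zeta(1-s)\Big[\frac s{1+s}-\frac{(1-s)^3}{s^2}\Big].\end{aligned}$$

The last bracket is nonnegative, because $(1-s)^3/s^2\le1-s\le s/(1+s)$. Also $T_{22}\le\kappa_0^2$ by its definition. This proves (2.10), and therefore

$$T=T_{12}\|e+d\|^2+\gamma_0(\|d\|^2-\|e\|^2)\le\gamma_0(\|d\|^2-\|e\|^2).\tag{2.11}$$

*The margin.* Let $\eta=a\alpha\max\{1-2\alpha,0\}\le1/8$. We show that

$$a\|w\|^2+b\|e\|^2\ge\tfrac1{18}\|e\|^2-\eta(\|d\|^2-\|e\|^2).\tag{2.12}$$

If $\alpha\ge1/2$, this holds because $b>1/6$. If $\alpha<1/2$, the inequality $2\langle e,d\rangle\ge-\|e\|^2-\|d\|^2$ gives

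$$\|w\|^2\ge(1-2\alpha)^2\|e\|^2-\alpha(1-2\alpha)(\|d\|^2-\|e\|^2).$$

The number $a(1-2\alpha)^2+b$ equals $(1-2\alpha)^2$ in Cases 1 and 2, and $(2s-1)^2$ in Case 3. It is thus at least $(\sqrt5-2)^2>1/18$, and (2.12) follows.

Inequalities (2.11) and (2.12) give (2.9) with $\gamma=\gamma_0+\delta\eta+\delta/36$. Finally, $\delta/36\le\gamma\le1$, $ab\le1/4$ and $\lambda\le1$ give (2.7). □

With $\sigma$ and $q$ from Lemma 2.4, define

$$d_k=x_k-x_{k-1},\qquad N_k=\|d_{k+1}\|^2+\|d_k\|^2,\qquad V_k=2\sigma\,(f(y_k)-f_*)+q(d_{k+1},d_k).$$

**Lemma 2.5** *Assume (2.5), $1/2\le\kappa<\kappa_0(\alpha)$ and $r\le\delta/4000$. Let $x_{k-1},x_k,x_{k+1}\in B_r$, and let $\alpha_k,\alpha_{k+1}$ differ from $\alpha$ by at most $r$. Then*

$$V_{k+1}\le V_k-\tfrac\delta{72}N_k,\tag{2.13}$$

$$V_k\le\tfrac32(\|y_k\|^2+N_k),\qquad\|\nabla f(x_k)\|\le2\sqrt{N_k}.\tag{2.14}$$

*Proof.* We use $\kappa<0.8$ and $r<0.01$ freely. Write $d=d_k$, $e=d_{k+1}$, $e_+=d_{k+2}$, $w=\alpha'e+\alpha d$ and $M=\max\{\|d\|,\|e\|\}$. Then $\|w\|\le M$ and $M^2\le N_k$. Every divided difference on $B_r$ is within $2r$ of $J$, so $x_{k+2}$ is defined.

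*The residual of the linear model.* Let $\mathcal R=F(x_k)+A_ke$. By (1.2), $A_k^T\mathcal R=0$. Also

$$\mathcal R-F_*=A_kx_{k+1}+[F(x_k,0)-A_k]x_k,$$

so $\|\mathcal R-F_*\|\le2r$. By (2.1) and (2.3), on $B_r$,

$$\|[F(x,y)-F(x',y')]^T\mathcal R\|\le(\kappa+2r)(\|x-x'\|+\|y-y'\|).\tag{2.15}$$

We pass from $A_k$ to $A_{k+1}$ by changing one argument at a time. Put

$$E=F(x_k,y_{k+1})-A_k,\quad E'=A_{k+1}-F(x_k,y_{k+1}),\quad u=E^T\mathcal R,\quad v=E'^T\mathcal R.$$

Then $\|E\|,\|E'\|\le2r$ and $u+v=A_{k+1}^T\mathcal R$. The vector $y_{k+1}-y_k=(1-\alpha_{k+1})e+\alpha_kd$ differs from $w$ by at most $2rM$. Hence (2.15) gives

$$\|u\|\le\kappa\|w\|+4rM,\qquad\|v\|\le\kappa\|e\|+2rM.\tag{2.16}$$

Applying Definition 2.1 to the pairs $(x_k,y_k)$, $(x_k,y_{k+1})$ and $(x_{k+1},y_{k+1})$, we obtain the exact formulas

$$\begin{aligned}F(y_k)&=\mathcal R-A_k(e+\alpha_kd),\\F(y_{k+1})&=\mathcal R-\alpha_{k+1}A_ke+(1-\alpha_{k+1})Ee,\\F(x_{k+1})&=\mathcal R+(E+\alpha_{k+1}E')e.\end{aligned}\tag{2.17}$$

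*The next step.* By (1.2) and the third formula,

$$A_{k+1}^TA_{k+1}e_+=-u-v-A_{k+1}^T(E+\alpha_{k+1}E')e.$$

The last term has norm at most $4.08\,rM$. With (2.16) this gives $\|e_+\|\le1.71M/0.98^2\le2M$. Since $\|A_{k+1}^TA_{k+1}-I\|\le4.04\,r$, it follows that $\|e_++u+v\|\le13rM$. Thus $\|u+e_+\|\le\kappa\|e\|+15rM$. Squaring this and the first inequality of (2.16), we get

$$\|u\|^2-\kappa^2\|w\|^2\le27rM^2,\qquad\|u+e_+\|^2-\kappa^2\|e\|^2\le27rM^2.\tag{2.18}$$

*The change of $f$.* The first two formulas of (2.17) and $A_k^T\mathcal R=0$ give

$$2f(y_{k+1})-2f(y_k)=\|\alpha_{k+1}A_ke-(1-\alpha_{k+1})Ee\|^2-\|A_k(e+\alpha_kd)\|^2+2(1-\alpha_{k+1})\langle u,e\rangle.$$

The first norm is at most $(\alpha+3r)\|e\|$, the second is at least $\|e+\alpha d\|-5rM$, and $\|u\|\le M$. Therefore

$$2f(y_{k+1})-2f(y_k)\le\alpha^2\|e\|^2-\|e+\alpha d\|^2+2\alpha'\langle u,e\rangle+(7+20+2)\,rM^2.$$

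Multiply by $\sigma\le1/2$ and apply (2.8) and (2.18). The result is

$$V_{k+1}-V_k\le\big(42r-\tfrac\delta{36}\big)N_k\le-\tfrac\delta{72}N_k.$$

*Proof of (2.14).* For $y\in B_r$,

$$2(f(y)-f_*)=\|F(y,0)y\|^2+2\langle[F(y,0)-J]^TF_*,y\rangle\le3\|y\|^2.$$

Together with (2.7), this gives the first inequality. Next,

$$\nabla f(x_k)=-A_k^TA_ke+[F(x_k,x_k)-A_k]^TF(x_k).$$

Since $\|F(x_k)-F_*\|\le2r$, the right side has norm at most $(1+2r)^2\|e\|+(\kappa+2r)\|d\|\le2M$. □

The last lemma concerns the polynomial

$$\chi_p(z)=z^2+(p+\alpha'\bar p)z+\alpha\bar p,\qquad p\in\mathbb C.$$

**Lemma 2.6** *Let $\alpha\in[0,1]$.*

1) *If $|p|<\kappa_1(\alpha)$ and $\operatorname{Re}p>-1/2$, then both roots of $\chi_p$ have modulus less than $1$.*
2) *For each $\kappa>\kappa_1(\alpha)$ there is $p$ with $|p|<\kappa$ and $\operatorname{Re}p>0$ such that $\chi_p$ has a root of modulus greater than $1$.*

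*Proof.* The set of $p$ in 1) is convex and contains $0$, and $\chi_0=z^2$. By continuity of the roots, for 1) it suffices to exclude roots on the unit circle. The point $z=1$ is excluded because $\chi_p(1)=1+2\operatorname{Re}p$.

For $z\ne0$ the equation $\chi_p(z)=0$ reads $p+\omega\bar p=-z$, where $\omega=\alpha'+\alpha/z$. If $|\omega|\neq1$, its only solution is

$$p(z)=\frac{\omega\bar z-z}{1-|\omega|^2}.$$

Let $0<\alpha<1$, $|z|=1$ and $t=1-\operatorname{Re}z\in(0,2]$. Then $1-|\omega|^2=2\alpha\alpha't$ and $\omega\bar z-z=\bar z^2(1-z)(\alpha+z+z^2)$. Hence

$$|p(z)|^2=\frac{(2+\alpha)^2-(2+10\alpha)t+4\alpha t^2}{2\alpha^2\alpha'^2\,t},\qquad\operatorname{Re}p(z)=\frac{2t-3}{2\alpha'}.$$

The first expression is least at $t_0=\min\{2,(2+\alpha)/(2\sqrt\alpha)\}$. If $\alpha\le6-4\sqrt2$, then $t_0=2$ and the minimum is $1/(4\alpha'^2)$. Otherwise the minimum is

$$\frac{2\sqrt\alpha\,(2+\alpha)-1-5\alpha}{\alpha^2\alpha'^2}=\frac{(2\sqrt\alpha-1)(1-\sqrt\alpha)^2}{\alpha^2\alpha'^2}.$$

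In both cases it equals $\kappa_1(\alpha)^2$, which proves 1). Since $t_0>3/2$, a minimizing point $z_0$ has $\operatorname{Re}p(z_0)>0$. Taking $p=p(\tau z_0)$ with $\tau>1$ close to $1$ proves 2).

If $\alpha\in\{0,1\}$, then $\kappa_1=1/2$, and a root on the unit circle gives $1=|p+\omega\bar p|\le2|p|$. This proves 1). For 2), take $\tau>1$ close to $1$. If $\alpha=0$, then $p=\tau/2$ gives the root $-\tau$. If $\alpha=1$, then $p=-\frac{\tau^2}{1+\tau}e^{2\pi i/3}$ gives the root $\tau e^{2\pi i/3}$. □

## 3. Convergence of method (1.2)

**Theorem 3.1** *Let (A) and (2.3) hold. Assume that:*

1) *$x_*$ is a local minimizer and an isolated stationary point of $f$;*
2) *$\alpha_k\in[0,1]$ and $\alpha_k\to\alpha$;*
3) *$\kappa<\kappa_0(\alpha)$, which holds with $\kappa=c\beta^2L$ if $c\beta^2L<\kappa_0(\alpha)$.*

*Then method (1.2) is locally convergent at $x_*$.*

The isolation in 1) is necessary, since each nearby stationary point generates a constant sequence. The minimizer may be degenerate, and second derivatives need not exist at $x_*$.

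*Proof.* We work in the variables (2.5). If $\kappa<1/2$, the factor $(2\kappa+t)/(1-2t)^2$ in Lemma 2.3 is less than $1$ for small $t$. Then $\max\{\|x_k\|,\|x_{k-1}\|\}$ does not increase, and it contracts by this factor every two steps.

Let $\kappa\ge1/2$. By 1), $x_*$ is a strict local minimizer, because a nearby point with the same value of $f$ would also be stationary. Fix an arbitrarily small $r\le\delta/4000$ such that $f>f_*$ and $\nabla f\ne0$ on $B_r\setminus\{0\}$.

Choose $K$ so that $|\alpha_k-\alpha|\le r$ for $k\ge K$. By Lemma 2.3, each of the first $K$ steps at most doubles $\max\{\|x_k\|,\|x_{k-1}\|\}$. After shrinking the set of starting points we may therefore assume $K=0$.

Put

$$\nu=\min\{f(x)-f_*:\ r/4\le\|x\|\le r\}>0,\qquad\rho_0=\max\{\|x_{-1}\|,\|x_0\|\}.$$

Let $\rho_0\le r/2$. Lemma 2.3 gives $N_0\le13\rho_0^2$, and so by (2.14)

$$V_0\le21\rho_0^2.\tag{3.1}$$

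Take $\rho_0$ so small that also $21\rho_0^2<\min\{2\sigma\nu,\ \delta r^2/576\}$.

We show by induction that $x_{k-1},x_k\in B_{r/2}$ and $V_k\le V_0$ for all $k\ge0$. Suppose this holds for some $k$. Then $x_{k+1}\in B_r$ by Lemma 2.3, and $V_{k+1}\le V_k$ by Lemma 2.5. From (2.7),

$$2\sigma\,(f(y_{k+1})-f_*)+\tfrac\delta{36}\|d_{k+1}\|^2\le V_{k+1}<\min\{2\sigma\nu,\ \delta r^2/576\}.$$

Both terms on the left are nonnegative, so $\|y_{k+1}\|<r/4$ and $\|d_{k+1}\|<r/4$. Hence $x_{k+1}=y_{k+1}+\alpha_{k+1}d_{k+1}\in B_{r/2}$, which completes the induction.

Since $V_k\ge0$, summing (2.13) gives $\sum N_k<\infty$. By (2.14), $\nabla f(x_k)\to0$. Every limit point of $\{x_k\}$ is therefore a stationary point in $B_r$, and so it equals $0$. □

Under a growth condition the same argument gives a ball and a rate in the range $\kappa\ge1/2$. The numerical constants have not been optimized.

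**Theorem 3.2** *Let (A) and (2.3) hold, with $1/2\le\kappa<\kappa_0(\alpha)$ and $\delta=\kappa_0(\alpha)-\kappa$. Assume that:*

1) *$0<r\le\delta/4000$, $r<\beta LR$, and $\alpha_k\in[0,1]$, $|\alpha_k-\alpha|\le r$ for all $k$;*
2) *for some $\mu\in(0,1]$ and all $x$ with $\rho(x)\le r$,*
$$\langle\nabla f(x),x-x_*\rangle\ge\mu\|J(x-x_*)\|^2;$$
3) *$\rho_0:=\max\{\rho(x_{-1}),\rho(x_0)\}\le r\sqrt{\delta\mu}/60$.*

*Then the iterates (1.2) are defined, and*

$$\rho(x_k)\le\frac{29\rho_0}{\sqrt{\delta\mu}}\Big(1-\frac{\delta\mu^2}{1080}\Big)^{k/2},\qquad k=0,1,\ldots\tag{3.2}$$

*Proof.* The normalization preserves condition 2). On $B_r$ this condition gives $\|\nabla f(x)\|\ge\mu\|x\|$. Integration along rays gives $f(x)-f_*\ge\mu\|x\|^2/2$. Hence, if $x_{k-1},x_k\in B_r$,

$$V_k\ge\tfrac{\delta\mu}3\|y_k\|^2+\tfrac\delta{36}\|d_k\|^2.$$

By the Cauchy-Schwarz inequality,

$$\|x_k\|^2\le(\|y_k\|+\|d_k\|)^2\le\frac{39}{\delta\mu}V_k.\tag{3.3}$$

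Suppose that $x_{k-1},x_k\in B_{r/2}$. Then $x_{k+1}\in B_r$, and Lemma 2.5 applies. By (2.14), $\|y_k\|\le\|x_k\|+\|d_k\|\le3\sqrt{N_k}/\mu$, and so $V_k\le15N_k/\mu^2$. Now (2.13) gives

$$V_{k+1}\le(1-\delta\mu^2/1080)\,V_k.$$

Since $39\cdot21<29^2$, inequalities (3.1) and (3.3) yield (3.2) inductively. By 3), the bound (3.2) keeps each new iterate in $B_{r/2}$, so the induction continues. □

## 4. Sharpness of the residual threshold

**Theorem 4.1** *Let $\alpha_k\equiv\alpha\in[0,1]$ and $\kappa>\kappa_1(\alpha)$. There is a quadratic function $F:\mathbb R^2\to\mathbb R^3$, with a divided difference that is affine in $(x,y)$, such that:*

1) *(A) holds on the whole plane, with $x_*=0$ and $c\beta^2L<\kappa$;*
2) *$f$ is strongly convex;*
3) *the pairs $(x_{-1},x_0)$ from which (1.2) converges to $x_*$ form a set of Lebesgue measure zero.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, so that $\langle x,y\rangle=\operatorname{Re}(x\bar y)$. Take $p$ from part 2) of Lemma 2.6 and put

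$$F(x)=\big(x,\ 1+(\operatorname{Re}p)|x|^2\big),\qquad F(x,y)h=\big(h,\ \langle px+\bar py,h\rangle\big).\tag{4.1}$$

This is a divided difference, because $\langle px+\bar py,x-y\rangle=(\operatorname{Re}p)(|x|^2-|y|^2)$. We have $c=\beta=1$ and $L=|p|$. Since $\operatorname{Re}p>0$, the function $f$ is strongly convex with minimizer $0$.

Solving the linear least squares problem in (1.2) gives

$$x_{k+1}=-\frac{1-\langle\bar py_k,x_k\rangle}{1+|g_k|^2}\,g_k,\qquad g_k=px_k+\bar py_k.$$

Thus $G:(x_k,x_{k-1})\mapsto(x_{k+1},x_k)$ is a real analytic map of $\mathbb R^4$. Its linearization at $0$ is

$$x_{k+1}=-(p+\alpha'\bar p)x_k-\alpha\bar p\,x_{k-1},$$

whose characteristic polynomial is $\chi_p$.

We finish with an argument known from the analysis of saddle points [9]. It uses the following consequence of the center-stable manifold theorem [15, Theorem III.7]. Let a smooth map have a fixed point at which its derivative is invertible and has an eigenvalue of modulus greater than $1$. Then there are a neighborhood $U$ of that point and a $C^1$ submanifold $W$ of positive codimension containing every point whose forward orbit stays in $U$.

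For $\alpha>0$ this applies to $G$, since $\alpha\bar p\ne0$. Every pair whose orbit tends to $0$ then belongs to $\bigcup_{j\ge0}G^{-j}(W)$. The analytic function $\det G'$ is not identically zero, so $G$ is a local diffeomorphism outside a null set. Preimages of null sets under $G$ are therefore null, and 3) follows.

For $\alpha=0$ we apply the same argument to the map $x_k\mapsto x_{k+1}$ of $\mathbb R^2$. Its derivative at $0$ is $-2(\operatorname{Re}p)I$, with $2\operatorname{Re}p>1$. □

## 5. Corollaries

Let $\kappa^*(\alpha)$ be the supremum of the numbers $\theta$ with the following property: method (1.2) with $\alpha_k\equiv\alpha$ is locally convergent for every problem that satisfies (A), condition 1) of Theorem 3.1, and $c\beta^2L<\theta$.

**Corollary 5.1** *We have $\kappa_0(\alpha)\le\kappa^*(\alpha)\le\kappa_1(\alpha)$ for all $\alpha\in[0,1]$. In particular, $\kappa^*(\alpha)=\kappa_0(\alpha)$ for $\alpha\notin(1/3,\hat\alpha)$. The function $\kappa^*$ attains its maximum only at $\alpha=2/5$, and*

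$$\kappa^*(2/5)=\frac{5\sqrt{2\sqrt{2/5}-1}}{2\,(1+\sqrt{2/5})}=0.7882\ldots$$

*Proof.* Combine Theorems 3.1 and 4.1 with the monotonicity of $\kappa_0$ and $\kappa_1$. □

For completeness we record a convergence ball for small residuals. The argument is standard, and we claim no novelty for it. By (2.2), this ball contains the ball of [14].

**Corollary 5.2** *Let (A) hold, $c\beta^2L<1/2$, and let $\alpha_k\in[0,1]$ be arbitrary. Then (1.2) converges to $x_*$ for all $x_{-1},x_0\in\Omega(x_*,r)$, where*

$$r=\min\Big\{R,\ \frac{1-2c\beta^2L}{3\beta L}\Big\}.$$

*Proof.* We use the original variables. Let $t=\max\{\|x_k-x_*\|,\|x_{k-1}-x_*\|\}<r$. Then $\|A_k-J\|\le2Lt$ and $\|A_k^\dagger\|\le\beta/(1-2\beta Lt)$.

Let $U_1,U_2$ be orthonormal bases of the ranges of $A_k$ and $J$, and put $\Pi_i=U_iU_i^T$. The norms of $\Pi_1(I-\Pi_2)$ and $(I-\Pi_1)\Pi_2$ both equal $(1-\sigma_{\min}^2(U_1^TU_2))^{1/2}$. Since $(I-\Pi_1)\Pi_2=(I-\Pi_1)(J-A_k)J^\dagger$, they are at most $2\beta Lt$.

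Now $A_k^\dagger F_*=A_k^\dagger\Pi_1(I-\Pi_2)F_*$. As in (2.6), we obtain

$$\|x_{k+1}-x_*\|\le\frac{\beta Lt+2c\beta^2L}{1-2\beta Lt}\,t.$$

The factor is increasing in $t$ and is less than $1$ for $t<r$. □

## 6. Convergence analysis for differentiable divided differences

With additional smoothness the threshold can be found for every $\alpha$. It is larger for symmetric divided differences, that is, when $F(x,y)=F(y,x)$. An example is $F(x,y)=\int_0^1F'(y+t(x-y))\,dt$. Put

$$\kappa_2(\alpha)=\frac1{\max\{\alpha,\ 2(1-\alpha)\}}.$$

This function has its maximum $3/2$ at $\alpha=2/3$.

**Theorem 6.1** *Let (A) and (2.3) hold. Assume that:*

1) *$g(x,y)=F(x,y)^TF_*$ is differentiable at $(x_*,x_*)$, and $\nabla^2f(x_*)$ is positive definite;*
2) *$\alpha_k\in[0,1]$ and $\alpha_k\to\alpha$;*
3) *either $\kappa<\kappa_1(\alpha)$, or the divided difference is symmetric and $\kappa<\kappa_2(\alpha)$.*

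*Then method (1.2) is locally convergent at $x_*$. For no $\alpha\in[0,1]$ can $\kappa_1(\alpha)$ or $\kappa_2(\alpha)$ be replaced by a larger number.*

*Proof.* In the variables (2.5) write $g(x,y)=Px+Qy+o(\|x\|+\|y\|)$. By (2.3), $\|P\|\le\kappa$. Definition 2.1 gives

$$\langle g(x,y),x-y\rangle=\langle g(x,0),x\rangle-\langle g(y,0),y\rangle.$$

Comparing the terms bilinear in $x$ and $y$, we find $Q=P^T$ (compare [6]). Since $\nabla f(x)=F(x,x)^TF(x)$, we have $\nabla^2f(0)=I+P+P^T$.

By (2.6), uniformly in $\alpha_k$,

$$x_{k+1}=-(P+(1-\alpha_k)P^T)x_k-\alpha_kP^Tx_{k-1}+o(\|x_k\|+\|x_{k-1}\|).$$

Let $z$ be an eigenvalue of the companion matrix $C$ of the limiting linear recurrence. For some unit vector $h\in\mathbb C^n$,

$$\big(z^2I+z(P+\alpha'P^T)+\alpha P^T\big)h=0.$$

Thus $\chi_p(z)=0$ for $p=h^*Ph$. Here $|p|\le\kappa$, and $\operatorname{Re}p>-1/2$ because the Hessian is positive definite. If $\kappa<\kappa_1(\alpha)$, Lemma 2.6 gives $|z|<1$.

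If the divided difference is symmetric, then $P=Q=P^T$, so $p$ is real. The roots of the real quadratic $\chi_p$ lie in the open unit disc if and only if

$$|\alpha p|<1,\qquad\chi_p(1)=1+2p>0,\qquad\chi_p(-1)=1-2\alpha'p>0.$$

These inequalities hold for $-1/2<p<\kappa_2(\alpha)$.

In both cases the spectral radius of $C$ is less than $1$. As in Ostrowski's theorem [11, Section 10.1], choose a norm in which $\|C\|<1$. For large $k$ the step $(x_k,x_{k-1})\mapsto(x_{k+1},x_k)$ then reduces this norm by a fixed factor near $0$. The finitely many earlier steps are controlled by Lemma 2.3. This proves local convergence.

The problem in Theorem 4.1 satisfies 1), so $\kappa_1$ is sharp. For $\kappa_2$, take (4.1) with real $p>\kappa_2(\alpha)$. The divided difference is then symmetric, and either $\alpha p>1$ or $\chi_p(-1)<0$. So $\chi_p$ has a root of modulus greater than $1$, and the proof of Theorem 4.1 applies. □

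## 7. Numerical illustration

The numbers in this section are evaluated from the closed formulas above. Table 1 compares the admissible bounds on $c\beta^2L$.

Tabl. 1. *Residual thresholds for different values of $\alpha$*

| $\alpha$ | 0 | 0.2 | 0.35 | 0.4 | 0.6 | 2/3 | 0.8 | 1 |
|---|---|---|---|---|---|---|---|---|
| Theorem 3.1 of [14] | 0.3536 | 0.3536 | 0.3536 | 0.3536 | 0.3536 | 0.3536 | 0.3536 | 0.3536 |
| $\kappa_0$ (Lipschitz) | 0.5 | 0.625 | 0.7670 | 0.7882 | 0.6960 | 0.6570 | 0.5860 | 0.5 |
| $\kappa_1$ (upper bound) | 0.5 | 0.625 | 0.7684 | 0.7882 | 0.6960 | 0.6570 | 0.5860 | 0.5 |
| $\kappa_2$ (Theorem 6.1, symmetric) | 0.5 | 0.625 | 0.7692 | 0.8333 | 1.25 | 1.5 | 1.25 | 1 |

As an example, take (4.1) with $p=0.6-0.45i$, for which $c\beta^2L=0.75$. The largest modulus of a root of $\chi_p$ is $1.2$ for $\alpha=0$, about $1.239$ for $\alpha=1$, and about $0.955$ for $\alpha=2/5$. So on this strongly convex problem both the Gauss-Newton method and the Secant method fail to converge to $x_*$ from almost every starting pair. With $\alpha_k=2/5$, method (1.2) is locally convergent by Theorem 3.1.

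## 8. Conclusion

For Lipschitz divided differences, and a full rank local minimizer that is an isolated stationary point, method (1.2) with $\alpha_k\to\alpha$ converges locally whenever $c\beta^2L<\kappa_0(\alpha)$. For each $0<\alpha<1$ this admits residuals beyond the Gauss-Newton threshold. The best parameter in this class is $\alpha=2/5$, where the bound is sharp and about $2.23$ times that of [14].

For $1/3<\alpha<(3-\sqrt5)/2$ we have located the threshold in the Lipschitz class only between $\kappa_0$ and $\kappa_1$. We also make no claim about equality in the threshold conditions, or about optimality of the ball in Theorem 3.2.
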